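# The Limits of Two-Sided Bounds for Finite-Belief POMDPs with Co-Safe Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Heuristic search for undiscounted Partially Observable Markov Decision Processes (POMDPs) certifies a policy by closing the gap between a lower and an upper bound. The upper bound can be made to converge when the belief MDP is finite. Temporal logic tasks, however, are solved on a product with an automaton, and the product of a finite-belief model can have infinitely many beliefs. We determine how far the guarantee extends. For every fixed regular co-safe specification, approximating the optimal value of a POMDP given with its finite belief graph is either polynomial, EXPTIME-complete, or undecidable. A polynomial-time test on the automaton tells which. Outside the polynomial class, the upper bound of HSVI-RP can stay at 1 while the value is arbitrarily small. In the middle class we give a convergent algorithm and prove hardness already for a constant error. The last class contains a formula with one eventuality and one until, for which approximation is undecidable on models with four reachable beliefs.

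## 1 Introduction

POMDPs describe an agent that controls a stochastic system whose state it cannot see. Their basic verification question is the Maximal Reachability Probability Problem (MRPP), which asks for the best probability of ever entering a target set. No algorithm approximates this probability on all POMDPs [Condon and Lipton, 1989, Madani et al., 2003]. Finite-horizon values approach it from below, so the obstacle is the upper bound.

Ho et al. [2024] introduce HSVI-RP, which maintains sound two-sided bounds on a graph of beliefs. They leave the convergence of its upper bound open and name one sufficient condition, a finite belief MDP. They also note that co-safe temporal logic tasks reduce to MRPP through a product with an automaton.

Their condition concerns the POMDP handed to the solver, which is the product. A designer is more likely to know that the *model* has finitely many beliefs. This holds with deterministic dynamics and sensing, with a state observed after a bounded delay, and for an observed MDP whose labels are subject to independent noise. A belief of the product also tracks the hidden automaton state, and it can take infinitely many values.

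We ask for which specifications the guarantee can be extended to finite-belief models, by HSVI-RP or by any other algorithm. The answer depends on whether the automaton contains a *latch*: a bit that can be set, held indefinitely, and erased for reuse.

Our contributions are: (i) for every specification without a bounded horizon, finite-belief models on which the upper bound of HSVI-RP never moves; (ii) undecidability of approximation for every specification with a latch, on models with a constant number of beliefs; (iii) an exponential-time algorithm with two-sided bounds for every latch-free specification; and (iv) a matching EXPTIME lower bound at constant error. Together they classify all regular co-safe specifications.

**Related Work.** Grid and cut-off abstractions give sound upper bounds without a general convergence guarantee [Norman et al., 2017, Bork et al., 2020]. Approximation is known to be possible for polynomially ambiguous probabilistic automata [Daviaud et al., 2021], revealing POMDPs [Asadi et al., 2025], and posterior-deterministic POMDPs [Fijalkow et al., 2026]. Our products need not lie in these classes, since their hidden state may branch silently forever. Li et al. [2024] study automaton objectives with uncertain labels and reduce them to general POMDPs. We know of no earlier classification of this problem by specification.

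Our undecidability proof starts from the Condon–Lipton theorem. The new step is to run the probabilistic automaton backward in time, where the model's belief does not register it. Our algorithm discards small amounts of probability, as do belief clipping [Bork et al., 2022] and the cut operation of Fijalkow et al. [2026]. Its analysis is in the spirit of energy bounds for averaging systems [Chazelle, 2011, Touri and Nedić, 2014]. The constant-error lower bound uses expander codes and their decoding analysis [Tanner, 1981, Sipser and Spielman, 1996, Zémor, 2001].

## 2 Preliminaries and Problem Formulation

**Models.** We use POMDPs whose states carry hidden labels.

**Definition 1 (Model).** A model is a tuple $\mathcal M=(S,A,O,T,Z,b_0,L)$ with finite sets of states, actions and observations, transition probabilities $T(s,a,s')$, observation probabilities $Z(s',a,o)$, an initial belief $b_0$, and a labelling $L:S\to\Sigma$. All probabilities are rational.

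A policy maps action–observation histories to actions. Randomized policies are mixtures of these and achieve no higher value. A belief is the conditional law of the current state given a history. The *belief graph* consists of the beliefs reachable from $b_0$ and their transitions. The model is *finite-belief* if this graph is finite.

**Specifications.** A specification is a deterministic finite automaton $\mathcal D$ over $\Sigma$, with states $Q$, initial state $q_{\rm in}$, and an absorbing accepting state $\top$. We write $q\cdot w$ for the state reached from $q$ on $w$. An infinite word is *winning from $q$* if some prefix leads from $q$ to $\top$. Every co-safe LTL formula defines such an automaton.

We take $\mathcal D$ to be reduced: all states are reachable, and distinct states have distinct sets of winning words. The state with no winning word, if present, is $\bot$. The value of a model is

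$$V^*=\sup_\pi \Pr^\pi\big[L(s_0)L(s_1)\cdots\text{ is winning from }q_{\rm in}\big].$$

This is the MRPP value of the product of $\mathcal M$ and $\mathcal D$. As usual, we merge the accepting states of the product into one observable absorbing goal.

**Upper Bounds in HSVI-RP.** The algorithm stores belief–value pairs, starting with the values $V_{MDP}$ of the fully observable MDP at the corners of the simplex. It evaluates other beliefs by convex interpolation, or by the sawtooth bound, which is no smaller. It improves the stored values in two ways. One is a Bellman backup at a reachable belief. The other is to solve the finite explored graph, giving unexplored successors their interpolated values. We assume exact arithmetic.

**Problem Definition.** The specification is fixed, and the model is the input.

**Problem 1.** Given a finite-belief model, its belief graph, and a rational $\epsilon\in(0,1]$, compute $V^L\le V^*\le V^U$ with $V^U-V^L\le\epsilon$, and a policy of value at least $V^L$.

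**Definition 2 (Boundedness and latches).** $\mathcal D$ is *bounded* if no state other than $\top$ and $\bot$ lies on a cycle. A *latch* consists of states $p\ne q$, a nonempty word $e$, and a word $r$ such that

$$p\cdot e=p,\qquad q\cdot e=q,\qquad p\cdot r=q\cdot r,$$

and both $p$ and $q$ are reachable from $p\cdot r$.

The word $e$ holds the bit, and $r$ erases it. An automaton with a latch is unbounded. Both properties can be tested in polynomial time by graph search in $\mathcal D$ and $\mathcal D\times\mathcal D$.

**Theorem 1 (Trichotomy).** *Fix a specification $\mathcal D$.*

1. *If $\mathcal D$ is bounded, Problem 1 can be solved exactly in polynomial time.*
2. *If $\mathcal D$ is unbounded and has no latch, Problem 1 can be solved in exponential time. Distinguishing $V^*=1$ from $V^*\le1-10^{-5}$ on its inputs is EXPTIME-complete.*
3. *If $\mathcal D$ has a latch, then for every rational $\delta\in(0,1/2)$, no algorithm distinguishes $V^*>1-\delta$ from $V^*\le\delta$ on its inputs.*

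For part 1, a bounded automaton is in $\top$ or $\bot$ after $|Q|$ letters. Backward induction on the polynomially many histories of that length gives $V^*$. HSVI-RP also obtains $V^*$ as its upper bound once it has expanded the product to that depth, where $V_{MDP}$ is exact. Part 2 follows from Theorems 3 and 4 below, and part 3 from Theorem 2.

## 3 From Finite Belief MDPs to Their Products

Our three lower bounds use the same kind of model. A *register model* has states $(\lambda,i)$, where the location $\lambda$ is observed and the register $i\in\{1,\dots,n\}$ is hidden. It starts at a fixed location with a uniform register. For all $\lambda,a,\lambda'$, we require that

$$\sum_i T\big((\lambda,i),a,(\lambda',j)\big)\quad\text{does not depend on }j.\tag{1}$$

By Bayes' rule, the register is then uniform after every history. Hence there is at most one reachable belief per location. A transition to $\lambda'$ satisfies (1) if it resamples the register uniformly. It also does so if its probability is independent of the register and it updates the register by a doubly stochastic matrix.

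We assemble register models from *blocks*. A block is a path of locations along which actions are ignored, the register is unchanged, and the labels spell a word. We say that the block *prints* this word. The word may depend on the register, but its length may not. The action at the last location governs the move to the next block. A *terminal* block ends in a cycle and prints an ultimately periodic word.

If $\mathcal D$ is unbounded, some state $p\notin\{\top,\bot\}$ lies on a cycle. We can then fix nonempty words with

$$q_{\rm in}\cdot x=p,\qquad p\cdot e=p,\qquad p\cdot v=\top,\qquad |v|=|e|.\tag{2}$$

The lengths are matched by repeating $e$ and padding $v$. The word $e^\omega$ is not winning from $p$.

**The upper bound of HSVI-RP may never move.**

**Proposition 1.** *Let $\mathcal D$ be unbounded and $n\ge2$. There is a model with $V^*\le2/n$ on whose product the upper bound of HSVI-RP at the initial belief is always 1. Its number of beliefs is bounded in terms of $\mathcal D$ alone.*

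*Proof.* Block Start prints $xv$ if $i=1$ and $xe$ otherwise. Block Wait prints $e$. At the end of either block the agent has two kinds of action.

- Action *wait* enters Wait and resamples the register with probability $1/2$.
- Action *guess $j$* enters a terminal block printing $ve^\omega$ if $i=j$, and one printing $e^\omega$ otherwise. It then resamples the register.

This is a register model. Acceptance requires an initial register of 1 or a correct guess, so $V^*\le2/n$.

Let $W$ consist of the goal and the reachable product states located in Start or Wait. Every state of $W$ has $V_{MDP}=1$. Apart from the goal, the reachable product beliefs supported in $W$ form the single sequence obtained by always waiting. This sequence never repeats, because in the $t$-th visit to Wait it gives register 1 the probability $(1-2^{-t})/n$.

We show by induction that every stored belief supported in $W$ has value 1. Interpolation at such a belief uses only points supported in $W$, so it returns 1. A backup returns 1 through *wait*. In a finite explored graph, always waiting leads to the goal or to an unexplored belief supported in $W$. Solving the graph therefore returns 1 as well. ∎

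This does not contradict the condition of Ho et al. [2024]. It shows that their condition cannot be moved from the product to the model.

**With a latch, no algorithm converges.** A probabilistic automaton has states $\{1,\dots,n\}$, initial state 1, a final set $F$, and a rational stochastic matrix $P_\sigma$ for each letter $\sigma$. Its value is the supremum over words of the probability of ending in $F$. For each rational $\delta\in(0,1/2)$, it is undecidable whether the value exceeds $1-\delta$, under the promise that it is otherwise at most $\delta$ [Condon and Lipton, 1989, Madani et al., 2003; see Rote, 2024, Section 4].

**Theorem 2 (Undecidability).** *Let $\mathcal D$ have a latch. From any probabilistic automaton one can compute a model with the same value, whose number of beliefs is bounded in terms of $\mathcal D$ alone. For*

$$\Diamond\big(\mathsf{load}\wedge(\mathsf{carry}\ \mathcal U\ \mathsf{deliver})\big),\tag{3}$$

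*four beliefs suffice.*

Consequently, every algorithm that produces sound upper bounds has such an instance with $V^*\le\delta$ on which it never reports a bound below $1-\delta$. Otherwise, running it alongside an enumeration of words would decide the promise problem.

**A constant error already costs exponential time.**

**Theorem 3 (Hardness).** *Let $\mathcal D$ be unbounded. Distinguishing $V^*=1$ from $V^*\le1-10^{-5}$ is EXPTIME-hard for register models.*

The reduction stores a tape in the correlation between the register and the automaton state. The agent must announce each bit that is read, and a false announcement irreversibly loses some winning probability. An expander code ensures that changing the outcome of the computation requires lies about a constant fraction of the cells. Theorems 2 and 3 are proved in Appendices A and B.

## 4 Clipped Belief Graph Value Iteration

We now solve Problem 1 for latch-free specifications. We represent a product belief by a model belief, which is kept exact, and a table of conditional probabilities, which is rounded. Rounding at every step could accumulate error over the indefinite horizon. We therefore round only after steps that make irreversible progress, by an amount that is small compared with the progress of the next such step.

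**Windows and Ages.** Let $k=|Q|^2$ and $\ell=|Q|(k+1)$. Replace the model state at time $t$ by the window $(s_{t-k},\dots,s_t)$, padded when $t<k$ and labelled by $L(s_t)$. For $t\ge k$, the posterior of the window is determined by $b_{t-k}$ and the last $k$ actions and observations. The number of beliefs thus grows by a factor of at most $(k+1)(|A||O|)^k$, and the new belief graph can be computed in polynomial time. From now on, $S$ and $B$ denote the states and reachable beliefs of this model.

Give the automaton an age counter, with *monitor states* $\Theta=(Q\setminus\{\top\})\times\{0,\dots,k\}$. The age is 0 at time 0. It resets to 0 when the automaton changes its strongly connected component (SCC), and otherwise increases until it reaches $k$.

A monitor step is *steady* if it starts at age $k$ and stays in the same SCC. Every other step, including acceptance, is *transient*. A run has at most $k+1$ transient steps per SCC, hence at most $\ell$ in total. Also $|\Theta|\le\ell$.

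**Tables and Updates.** A node is a pair $(b,g)$, where $b\in B$ and $g:\operatorname{supp}(b)\times\Theta\to[0,1]$. A table has at most $N=|S||\Theta|$ entries. Its mass is $\|g\|_b=\sum_{s,\theta}b(s)g(s,\theta)$.

For an action $a$ at $b$, put

$$J(s,o,s')=b(s)\,T(s,a,s')\,Z(s',a,o).$$

Call $s$ a *parent* of $(o,s')$ if this number is positive. Let $\zeta$ be its smallest positive value over all $b\in B$ and $a\in A$. Write $P(o)$ for the probability of observation $o$ and $b_o$ for the resulting belief. For $P(o)>0$ and $s'\in\operatorname{supp}(b_o)$, define

$$R_o(s',s)=\frac{J(s,o,s')}{P(o)\,b_o(s')},$$

$$\bar g_o(s',\theta)=\sum_sR_o(s',s)\,g(s,\theta),\qquad g_o^+(s',\theta')=\sum_{\theta:\ \theta\cdot L(s')=\theta'}\bar g_o(s',\theta).$$

The first update averages over parents. The second advances the monitor and removes the mass that reaches $\top$.

An action is *quiet* at $(b,g)$ if, for all $(o,s')$ and $\theta$:

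- all parents $s$ of $(o,s')$ have the same entry $g(s,\theta)$; and
- this entry is zero unless the step of $\theta$ on $L(s')$ is steady.

Otherwise the action is *active*.

**Clipping.** Set

$$m=\left\lceil\frac{14\,\ell^3(N+1)}{\epsilon\,\zeta^2}\right\rceil.$$

To clip a table, sort the set consisting of its entries and 0. There are at most $N$ consecutive gaps. Take the least $j\in\{0,\dots,N\}$ for which no gap lies in $(m^{-j-1},m^{-j}]$. Join values into clusters across all gaps of size at most $m^{-j-1}$. Replace each entry by the minimum of its cluster, rounded down to a multiple of $m^{-N-1}$.

**Algorithm 1.**

1. Let $v_0$ be the probability of acceptance at time 0. Create the node $(b_0,g_0)$, where $g_0(s,\theta)=1$ if $\theta=(q_{\rm in}\cdot L(s),0)$, and 0 otherwise.
2. Expand every reachable node under every action, merging identical nodes. Observation $o$ leads with probability $P(o)$ to $(b_o,g'_o)$. Here $g'_o=g_o^+$ after a quiet action, and $g'_o=\operatorname{clip}(g_o^+)$ after an active one.
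3. Give this edge the *acceptance reward* $\|\bar g_o\|_{b_o}-\|g_o^+\|_{b_o}$ and the *clipping reward* $\|g_o^+\|_{b_o}-\|g'_o\|_{b_o}$.
4. Let $V^L$ be $v_0$ plus the maximal expected total acceptance reward. Define $V^U$ in the same way from the sum of both rewards. Return $V^L$, $V^U$, and an optimal stationary policy for $V^L$.

The returned policy is a finite-state controller whose memory is the current node.

### Theoretical Analysis

**Lemma 1 (Soundness).** *For a policy $\pi$, let $\mathrm{Acc}^\pi$ be $v_0$ plus its expected total acceptance reward, and let $\mathrm{Clip}^\pi$ be its expected total clipping reward. Its probability of satisfying $\mathcal D$ lies between $\mathrm{Acc}^\pi$ and $\mathrm{Acc}^\pi+\mathrm{Clip}^\pi$, and the latter is at most 1.*

**Theorem 4 (Convergence).** *Let $\mathcal M$ be finite-belief and let $\mathcal D$ have no latch. Algorithm 1 creates at most $|B|(m^{N+1}+1)^N$ nodes, and $\mathrm{Clip}^\pi\le\epsilon$ for every policy. It solves Problem 1 in exponential time. For a fixed model, the time is polynomial in $1/\epsilon$.*

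The proofs are in Appendices C and D.

## 5 Evaluation on Common Specifications

Theorem 1 can be applied by inspecting the automaton. No experiments are involved.

| Specification | Automaton | Problem 1 |
|---|---|---|
| $\mathsf a\wedge\bigcirc\mathsf b$ | Bounded | Polynomial |
| $\Diamond\mathsf{goal}$; $\mathsf{safe}\ \mathcal U\ \mathsf{goal}$; $\Diamond\mathsf{good}\wedge\Diamond\mathsf{exit}$ | Unbounded, with singleton SCCs | EXPTIME-complete |
| $\Diamond(\mathsf a\wedge\bigcirc\mathsf b)$ | The last letter determines the non-accepting state | EXPTIME-complete |
| A goal occurs after an even number of ticks | Each letter is injective within an SCC | EXPTIME-complete |
| Formula (3) | Has a latch | Undecidable |

The second row includes the reach-avoid and rock-sampling formulas from the benchmarks of Ho et al. [2024]. The table concerns the worst case over finite-belief models. It makes no claim about those particular benchmark models.

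## 6 Conclusion

On finite-belief models, two-sided bounds can always be made to converge exactly when the specification has no latch. HSVI-RP's upper bound has such a guarantee only for bounded specifications. Clipping covers the remaining decidable cases, at an exponential cost that cannot be avoided even for a constant error. The classification for specifications beyond the co-safe class remains open.

## References

- A. Asadi, K. Chatterjee, D. Lurie, R. Saona. Revealing POMDPs: Qualitative and quantitative analysis for parity objectives. arXiv:2511.13134, 2025.
- A. Bork, S. Junges, J.-P. Katoen, T. Quatmann. Verification of indefinite-horizon POMDPs. ATVA, 2020.
- A. Bork, J.-P. Katoen, T. Quatmann. Under-approximating expected total rewards in POMDPs. TACAS, 2022.
- A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM*, 1981.
- B. Chazelle. The total s-energy of a multiagent system. *SIAM J. Control Optim.*, 2011.
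- A. Condon. *Computational Models of Games*. MIT Press, 1989.
- A. Condon, R. Lipton. On the complexity of space bounded interactive proofs. FOCS, 1989.
- L. Daviaud, M. Jurdziński, R. Lazić, F. Mazowiecki, G. Pérez, J. Worrell. When are emptiness and containment decidable for probabilistic automata? *J. Comput. Syst. Sci.*, 2021.
- N. Fijalkow, A. Ghosh, R. Kniazev, G. Pérez, P. Vandenhove. Approximating the reachability value of posterior-deterministic POMDPs. arXiv:2602.07473, 2026.
- Q. H. Ho, M. Feather, F. Rossi, Z. Sunberg, M. Lahijanian. Sound heuristic search value iteration for undiscounted POMDPs with reachability objectives. UAI, 2024. arXiv:2406.02871.
- A. Li, Z. Chen, T. Klassen, P. Vaezipoor, R. Toro Icarte, S. McIlraith. Reward machines for deep RL in noisy and uncertain environments. arXiv:2406.00120, 2024.
- A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. *Combinatorica*, 1988.
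- O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.*, 2003.
- G. Norman, D. Parker, X. Zou. Verification and control of partially observable probabilistic systems. *Real-Time Syst.*, 2017.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- G. Rote. Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035, 2024.
- M. Sipser, D. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 1996.
- R. Tanner. A recursive approach to low complexity codes. *IEEE Trans. Inf. Theory*, 1981.
- B. Touri, A. Nedić. Product of random stochastic matrices. *IEEE Trans. Autom. Control*, 2014.
- G. Zémor. On expander codes. *IEEE Trans. Inf. Theory*, 2001.

## Appendix A: Proof of Theorem 2

**Words.** Let $(p,q,e,r)$ be a latch and put $c=p\cdot r$. Choose $x_p,x_q$ with $c\cdot x_p=p$ and $c\cdot x_q=q$. The nonempty words

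$$u_p=x_q\,r\,x_p,\qquad u_q=x_p\,r\,x_q$$

have equal length and lead from $c$ to $p$ and $q$, respectively.

Since $\mathcal D$ is reduced, some infinite word is winning from exactly one of $p,q$, say $p$. We may take it to be ultimately periodic. To do so, keep a prefix that leads $p$ to $\top$, and continue the run from $q$ along a lasso that avoids $\top$.

**Model.** The register holds a state of the probabilistic automaton. There are five blocks.

- Start prints a nonempty word leading from $q_{\rm in}$ to $c$, and is followed by Mark.
- Mark prints $u_p$ if the register is in $F$, and $u_q$ otherwise.
- Hold prints $e$.
- Reset prints $r$, and is followed by Mark.
- Final is terminal and prints the distinguishing word.

The register is unchanged on entering Mark, and is resampled uniformly on entering Reset or Final. At the end of Mark or Hold, the agent chooses a letter $\sigma$ or *stop*.

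- Under $\sigma$, the model moves from register $i$ to Hold with register $j$ with probability $P_\sigma(j,i)/n$. These probabilities sum over $j$ to at most 1. With the remaining probability it enters Reset.
- Under *stop*, it enters Final if the register is 1, and Reset otherwise.

For moves into Hold, the sum in (1) is $\sum_iP_\sigma(j,i)/n=1/n$. So this is a register model, and its locations depend only on $\mathcal D$.

**Value.** A *round* begins on entering Mark and ends on entering Reset or Final. Given the history at the start of a round, $\mathcal D$ is in $c$ and the register is uniform. The specification is satisfied exactly when some round enters Final and began with its register in $F$.

Fix a policy and a history at the start of a round. While the round continues, the observations are forced, so the policy plays a fixed sequence of actions. If this sequence contains no *stop*, the round cannot enter Final. Otherwise let it be $\sigma_1,\dots,\sigma_h,\textit{stop}$. The probability that the round begins with register $i_0$ and enters Final is

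$$\frac1n\sum_{i_1,\dots,i_h}\mathbf 1[i_h=1]\prod_{t=1}^h\frac{P_{\sigma_t}(i_t,i_{t-1})}{n}=n^{-h-1}\,(P_{\sigma_h}\cdots P_{\sigma_1})(1,i_0).$$

Thus the round enters Final with probability $n^{-h-1}$. Conditional on this, it satisfies $\mathcal D$ with the acceptance probability of the word $\sigma_h\cdots\sigma_1$.

At most one round enters Final, so $V^*$ is at most the value of the probabilistic automaton. Playing the same word in every round enters Final almost surely, which gives the reverse inequality.

For formula (3), let Reset also serve as Start and print $\emptyset$. Let Mark print $\{\mathsf{load},\mathsf{carry}\}$ on $F$ and $\emptyset$ elsewhere. Let Hold print $\{\mathsf{carry}\}$ and Final print $\{\mathsf{deliver}\}^\omega$. The same analysis applies, with four locations. ∎

## Appendix B: Proof of Theorem 3

**A machine with coins.** Consider a machine with $\kappa$ tape bits, initially zero, and an explicit list of control states. A control state either reads a given bit and branches, flips a given bit, offers the agent a binary choice, tosses a visible fair coin, wins, or loses. The machine wins only with a zero tape.

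Every language in EXPTIME reduces in polynomial time to distinguishing machines in which some strategy wins almost surely from those in which every strategy wins with probability at most $1/2$. We recall the standard argument [cf. Condon, 1989].

The language is decided by an alternating polynomial-space machine [Chandra et al., 1981]. We may assume binary branching and that every run halts within $K=2^{\mathrm{poly}}$ steps. Simulate it in rounds, using coins for the universal choices. On rejection, lose. On acceptance, toss $K$ further coins with the help of a counter, and clear the tape. Win if all were heads, and otherwise start a new round.

On an accepted input, the agent never has to lose, and wins almost surely. On a rejected input, the coins follow a winning universal strategy with probability at least $2^{-K}$ in each round. Each round is therefore at least as likely to lose as to win.

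**Encoding the tape.** Put $\rho=1/40$. Fix $d\ge320^2$ such that $d-1$ is a prime congruent to 1 modulo 4. In polynomial time one can construct a $d$-regular graph on $\nu$ vertices, with $\kappa\le\nu\le\mathrm{poly}(\kappa)$, whose second eigenvalue is at most $2\sqrt{d-1}\le\rho d/4$ [Lubotzky et al., 1988]. Expanding an indicator vector in eigenvectors shows that a vertex set $Y$ spans at most

$$\frac{|Y|}{2}\left(\frac{d|Y|}{\nu}+\frac{\rho d}{4}\right)\tag{4}$$

edges. We call the $\mu=\nu d/2$ edges *cells*.

The binary entropy of $1/40$ is below $0.17$. The Gilbert–Varshamov bound therefore gives a linear code $C_0\subseteq\mathbb F_2^d$ with distance at least $\rho d$ and codimension at most $d/4$. Order the cells at each vertex. Let $C$ consist of the assignments of bits to cells whose restriction to every vertex lies in $C_0$. Its dimension is at least $\mu-\nu d/4\ge\kappa$.

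Gaussian elimination yields cells $j_1,\dots,j_\kappa$ and words $y^1,\dots,y^\kappa\in C$ with $y^i(j_{i'})=\mathbf 1[i=i']$. Starting from $y=0$, we add $y^i$ to $y$ whenever tape bit $i$ is flipped. Then $y\in C$ at all times, and tape bit $i$ equals $y(j_i)$.

**Reading with untrusted answers.** Define procedures recursively.

- $\mathrm{Check}_0(j)$ asks the agent for $y(j)$ and returns the answer. A wrong answer is a *lie about $j$*.
- $\mathrm{Check}_{t+1}(j)$ calls $\mathrm{Check}_t$ on the $d$ cells at each endpoint of $j$. The machine loses unless both lists of results lie in $C_0$ and agree at $j$. The call returns their common bit at $j$.

Replace each read of tape bit $i$ by $\mathrm{Check}_h(j_i)$, where $h=\lceil\log_2\mu\rceil$. A stack frame stores only the index of its current subcall and the results so far, since these indices and $j_i$ determine the cells involved. There are $2^{O(dh)}=\mathrm{poly}(\mu)$ possible stacks, and we include them in the control state.

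*Claim. If a run contains lies about fewer than $\rho^2\mu/4$ distinct cells, then every completed read is correct.*

Let $E_t$ be the set of cells on which some call of $\mathrm{Check}_t$ in the run returns a wrong bit. Let $Y_t$ be the set of vertices incident to at least $\rho d$ cells of $E_t$. Then $|Y_t|\le2|E_t|/(\rho d)$.

Suppose $\mathrm{Check}_{t+1}(j)$ returns a wrong bit. At each endpoint of $j$, its list and the restriction of $y$ are distinct words of $C_0$. Both endpoints therefore lie in $Y_t$. By (4),

$$|E_{t+1}|\le|E_t|\left(\frac{|E_t|}{\rho^2\mu}+\frac14\right).$$

Since $|E_0|<\rho^2\mu/4$, induction gives $|E_t|\le2^{-t}|E_0|$. Hence $E_h$ is empty, which proves the claim.

**Model.** Take the words $x,e,v$ from (2). The register ranges over the $3\mu$ pairs $(j,\beta)$, where $j$ is a cell and $\beta\in\{0,1,*\}$. The first block prints $xv$ if $\beta=1$ and $xe$ otherwise. The model then follows the machine, with one block printing $e$ for each non-halting control state. The register changes in two situations.

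- A flip of tape bit $i$ exchanges $(j,0)$ and $(j,1)$ for every $j$ with $y^i(j)=1$.
- When the agent answers $\beta$ for cell $j$, the values $(j,\beta)$ and $(j,*)$ are exchanged with probability $1/2$, unobserved.

Losing enters a terminal block that prints $e^\omega$. Winning enters a terminal block that prints $e^\omega$ if the register has $\beta=1$, and $ve^\omega$ otherwise.

All register updates are doubly stochastic, and the register never affects the location. So this is a register model of polynomial size, and its belief graph has polynomial size too.

**Value.** Fix a history that has passed the first block but has not entered a terminal block. Let $f(j,\beta)$ be the probability that $\mathcal D$ has not accepted, given this history and the current register $(j,\beta)$. A flip permutes the entries of $f$. An answer replaces the two entries concerned by their average.

As long as there has been no lie about $j$, induction gives

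$$f(j,*)=f(j,y(j))=1,\qquad f(j,1-y(j))=0.$$

The first lie about $j$ turns these three entries into $1/2,1,1/2$. Later operations only permute or average them, so all three remain at least $1/2$.

Given that the machine wins along a particular history, the specification fails with probability

$$\frac1{3\mu}\sum_jf(j,1).\tag{5}$$

Given that the machine never wins, it fails with probability $2/3$.

On an accepted input, let the agent answer truthfully and follow an almost surely winning strategy. It wins with $y=0$, so (5) vanishes and $V^*=1$.

On a rejected input, fix any policy. Until the first wrong or aborted read, it follows a strategy of the original machine. By the claim, it wins with lies about fewer than $\rho^2\mu/4$ cells with probability at most $1/2$. On every other winning history, (5) is at least $\rho^2/24$. The failure probability without a win is larger still. Therefore

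$$V^*\le1-\frac{\rho^2}{48}=1-\frac1{76800}<1-10^{-5}.\qquad∎$$

## Appendix C: Proof of Lemma 1

Observation probabilities depend only on the model belief. A policy therefore induces the same law on histories in the model and in the graph of Algorithm 1. The node $(b_t,g_t)$ is a function of the history $h_t$.

Run the model and its monitor, and add private coins that may *discard* the run. Discarding affects neither the states nor the observations. A run is *alive* if it has been neither accepted nor discarded. When an alive run moves to model state $s'$ and monitor state $\theta'$ with observation $o$, discard it with probability $1-g'_o(s',\theta')/g_o^+(s',\theta')$. We claim that

$$g_t(s,\theta)=\Pr[\text{alive at time }t,\ \theta_t=\theta\mid h_t,\ s_t=s].\tag{6}$$

This holds at time 0. Given $h_t$ and $s_t$, the pair $(o,s')$ is independent of the monitor state and of being alive. Moreover, $R_o(s',\cdot)$ is the law of $s_t$ given $h_{t+1}$ and $s_{t+1}=s'$. Thus $\bar g_o(s',\theta)$ is the conditional probability of having been alive in $\theta$ at time $t$. Advancing the monitor gives $g_o^+$, so the denominator above is almost surely positive. Discarding then gives $g'_o$, which proves (6).

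It follows that $\mathrm{Acc}^\pi$ is the probability of acceptance before any discard, and $\mathrm{Clip}^\pi$ is the probability of a discard. These events are disjoint. The first implies satisfaction of $\mathcal D$, and satisfaction implies one of the two. ∎

## Appendix D: Proof of Theorem 4

**Step 1: Steady steps do not merge.** At a reachable node, suppose $\bar g_o(s',\theta_1)$ and $\bar g_o(s',\theta_2)$ are positive. Suppose also that both steps on $\sigma=L(s')$ are steady and have the same result. We show that $\theta_1=\theta_2$.

Write $\theta_i=(q_i,k)$. The window $s'$ determines the word $w$ formed by the $k$ labels before $\sigma$. By (6), both entries come from actual runs. Hence $q_i=p_i\cdot w$ for some states $p_i$, and the runs from $p_1$ and $p_2$ on $w\sigma$ lie in the SCC of their common endpoint.

Suppose $q_1\ne q_2$. Then each of the $k+1$ pairs of states visited along $w$ has distinct components. Since $k=|Q|^2$, some pair $(p,q)$ repeats. Let $e$ be the factor between the two occurrences, and let $r$ be the rest of $w\sigma$. This is a latch, a contradiction.

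**Step 2: Separation and size.** Let $\operatorname{sep}(g)$ be the least distance between distinct members of the set consisting of 0 and the entries of $g$. Put $\operatorname{sep}(0)=1$. Always $\operatorname{sep}(g)\le1$.

By Step 1, after a quiet action every entry of $g_o^+$ is zero or an entry of $g$. Quiet actions therefore do not decrease the separation. It also follows that all entries at all reachable nodes are multiples of $m^{-N-1}$. This gives the bound on the number of nodes.

Clipping at scale $j$ lowers each entry by at most $(N+1)m^{-j-1}$. Distinct values that remain, including 0, differ by at least $m^{-j}-m^{-N-1}\ge m^{-j}/2$. With $\eta=2(N+1)/m$, we obtain for every table $f$

$$\|f-\operatorname{clip}f\|_b\le\ell\,\eta\,\operatorname{sep}(\operatorname{clip}f).\tag{7}$$

**Step 3: A potential.** For an index $z=(s,\theta)$, write $b(z)=b(s)$. Define

$$H(b,g)=\sum_{z,z'}b(z)\,b(z')\min\{g(z),g(z')\}.$$

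This function is monotone in $g$. It is unchanged when entries with the same $s$ are permuted. Since $\sum_zb(z)\le\ell$, we have $0\le H\le\ell$ at every reachable node. For the same reason,

$$H(b,g)-H(b,f)\le2\ell\,\|g-f\|_b\qquad\text{whenever }0\le f\le g.\tag{8}$$

We show that averaging increases $H$ in expectation. For $\xi\in[0,1]$, let $I_\xi$ be the indicator table of $\{g>\xi\}$, and put $F_{o,\xi}(s',\theta)=\sum_sR_o(s',s)I_\xi(s,\theta)$. Then

$$H(b,g)=\int_0^1\|I_\xi\|_b^2\,d\xi,\qquad\bar g_o=\int_0^1F_{o,\xi}\,d\xi,\qquad\sum_oP(o)\|F_{o,\xi}\|_{b_o}=\|I_\xi\|_b.$$

A minimum of integrals is at least the integral of the minimum. For $u,u'\in[0,1]$, we have $\min\{u,u'\}\ge uu'$ and $\min\{u,u\}=u^2+u(1-u)$. Hence

$$H(b_o,\bar g_o)\ge\int_0^1\Big(\|F_{o,\xi}\|_{b_o}^2+\sum_zb_o(z)^2F_{o,\xi}(z)\big(1-F_{o,\xi}(z)\big)\Big)d\xi.$$

Average over $o$ and apply Jensen's inequality to the first term. This gives

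$$\sum_oP(o)H(b_o,\bar g_o)\ge H(b,g)+G,\tag{9}$$

where

$$G=\sum_oP(o)\int_0^1\sum_zb_o(z)^2F_{o,\xi}(z)\big(1-F_{o,\xi}(z)\big)\,d\xi\ \ge 0.$$

**Step 4: Total progress is bounded.** Fix a policy. Let $G_t$ be the term $G$ at time $t$, and let $H_t=H(b_t,g_t)$. Given $h_t$, let $\tau_t$ be the probability that the run is alive and its next step is transient. Let $\chi_t$ be the probability that it is discarded in that step. Then

$$\mathbb E\sum_t\tau_t\le\ell,\qquad\mathbb E\sum_t\chi_t\le1.$$

Set to zero the entries of $\bar g_o$ whose step is transient. By (8), this lowers the expected potential by at most $2\ell\tau_t$. By Step 1, the monitor moves the remaining positive entries to distinct indices with the same $s'$, which leaves $H$ unchanged. The table $g_o^+$ dominates the result. Clipping lowers the expected potential by at most $2\ell\chi_t$. Together with (9),

$$\mathbb E[H_{t+1}\mid h_t]\ge H_t+G_t-2\ell(\tau_t+\chi_t).$$

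Summing over $t$ and using $0\le H\le\ell$, we get

$$\mathbb E\sum_t(G_t+\tau_t)\le\ell+2\ell(\ell+1)+\ell\le6\ell^2.\tag{10}$$

**Step 5: Every active action makes progress.** We claim that at an active time,

$$G_t+\tau_t\ge\zeta^2\operatorname{sep}(g_t).\tag{11}$$

Suppose first that two parents of some $(o,s')$ satisfy $g_t(s_1,\theta)>g_t(s_2,\theta)$. For $\xi$ strictly between these values,

$$F_{o,\xi}(s',\theta)\ge R_o(s',s_1),\qquad1-F_{o,\xi}(s',\theta)\ge R_o(s',s_2).$$

This interval has length at least $\operatorname{sep}(g_t)$. Also,

$$P(o)\,b_o(s')^2R_o(s',s_1)R_o(s',s_2)=\frac{J(s_1,o,s')J(s_2,o,s')}{P(o)}\ge\zeta^2.$$

Thus $G_t\ge\zeta^2\operatorname{sep}(g_t)$.

Otherwise, since the action is active, some parent $s$ of some $(o,s')$ has a positive entry $g_t(s,\theta)$ whose step is transient. Then $\tau_t\ge J(s,o,s')g_t(s,\theta)\ge\zeta\operatorname{sep}(g_t)$. This proves (11).

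**Step 6: Charging the clipped mass.** By (7), the clipping reward of an active step at time $t$ is at most $\ell\eta\operatorname{sep}(g_{t+1})$. If the next active time is $t'$, all steps in between are quiet, so $\operatorname{sep}(g_{t+1})\le\operatorname{sep}(g_{t'})$. At most one active time has no next one, and it contributes at most $\ell\eta$. Using (10) and (11),

$$\mathrm{Clip}^\pi\le\ell\eta\Big(1+\mathbb E\sum_{t\text{ active}}\operatorname{sep}(g_t)\Big)\le\ell\eta\Big(1+\frac{6\ell^2}{\zeta^2}\Big)\le\frac{14\,\ell^3(N+1)}{m\,\zeta^2}\le\epsilon.$$

Lemma 1 now gives $V^L\le V^*\le V^U\le V^L+\epsilon$.

The graph is a finite MDP with nonnegative rewards and finite optimal total reward. Such an MDP has an optimal deterministic stationary policy, which can be found together with its value by linear programming [Puterman, 1994, Section 7.2]. By Lemma 1, the policy returned has value at least $V^L$.

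For fixed $\mathcal D$, the quantities $|B|$, $N$ and $\log m$ are polynomial in the input size, so the running time is exponential. For a fixed model, $N$ is constant and $m=O(1/\epsilon)$, so it is polynomial in $1/\epsilon$. ∎
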